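# Covert Cycle Stealing in a FIFO Server under Arbitrary Insertion Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willie sends a Poisson stream of jobs to a stable first-in first-out queue and observes their arrival and departure times over $n$ busy periods. Alice wants to have her own jobs served without being detected. For exponential service times with rates $\mu_1$ (Willie) and $\mu_2$ (Alice), Jiang, Nain and Towsley showed that one particular policy has covert throughput of order $\sqrt n$, $\sqrt{n/\log n}$ or $n^{\mu_2/\mu_1}$, according as $\mu_1$ is below, equal to or above $2\mu_2$. We optimize over all causal policies, measuring throughput by the number of jobs served with probability tending to one. We show that no policy exceeds these orders. At every total variation level, we find the exact leading constant when $\mu_1\ge\mu_2$, which covers all three phases, and determine it within a factor $17/18$ when $\mu_1<\mu_2$. We also find the optimal order for an arbitrary distribution of Alice's service times, provided Willie's service density is within constant factors of a log-concave density with unbounded support.

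**Keywords:** Cycle stealing; Covert communication; Queue; Adaptive policy.

## 1 Introduction

Willie submits jobs to a first-in first-out (FIFO) server and records when they arrive and leave. Alice slips her own jobs into the same queue. They cannot be preempted, so some of them delay Willie, who may notice that the server looks slow. How many jobs can Alice run before he can tell that she is there?

Jiang, Nain and Towsley [1] posed this question and studied the *Insert-at-End-of-Busy-Period* (IEBP) policy, under which Alice inserts one job with a small probability whenever a busy period of Willie ends. Their main result [1, Proposition 5.4] concerns exponential service times with rates $\mu_1$ for Willie and $\mu_2$ for Alice. Over $n$ busy periods, the covert throughput of IEBP has order
$$
\sqrt n\ \ (\mu_1<2\mu_2),\qquad \sqrt{n/\log n}\ \ (\mu_1=2\mu_2),\qquad n^{\mu_2/\mu_1}\ \ (\mu_1>2\mu_2). \tag{1}
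$$
They conjectured that this result extends to much broader classes of policies and of service distributions [1, Sections 11 and 12].

We let Alice use any causal policy. She may insert batches at any time, keep secret randomness, and react to all past arrivals and departures. We count the jobs she completes with probability tending to one, and obtain two results.

The first is for exponential service times. No policy improves on the orders (1). When $\mu_1\ge\mu_2$ we determine the optimal throughput up to a factor $1+o(1)$ at every detection level, and give a policy and a detector that attain it. IEBP is strictly suboptimal in this range, by a factor that is unbounded in light and in heavy traffic. When $\mu_1<\mu_2$ our lower bound is at least $17/18$ of our upper bound.

The second result allows Alice's service distribution to be arbitrary. Willie's density must be comparable to a log-concave density with unbounded support, as Erlang and hyper-exponential densities are. One Hellinger distance then gives the optimal order over all policies.

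Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the policy and the detector for exponential service times. The results are stated in Section 5 and proved in Sections 6–8. Section 9 lists what remains open.

Regarding notation, $\bar a=1-a$, $a^+=\max(a,0)$, and $*$ is convolution. We write $a\asymp b$ when $a/b$ lies between two positive constants, and $\Rightarrow$ for convergence in law. The letter $C$ denotes a constant that may change from line to line.

## 2 Related work

The closest work is [1]. Besides IEBP, it treats repeated insertions at idle times, and a family of policies that also insert independent batches at Willie's arrivals. For bounded batches it rules out $\omega(\sqrt n)$ jobs, which does not match (1) when $\mu_1\ge2\mu_2$. For non-exponential service times it gives sufficient conditions for $\sqrt n$ jobs to be covert, and leaves the optimal order open (its Questions Q1 and Q2).

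Yardi and Bodas [2, 3] and Sahithi, Yardi and Ravi [4] study Poisson insertions into an M/M/1 queue of which Willie sees only a summary statistic. In [4] the square root law is proved, with exact constants under a relative entropy constraint, when he sees the size or the duration of each busy period. Insertion mechanisms other than Poisson are left open there.

The square root law for communication is due to Bash, Goeckel and Towsley [5]. Tahmasbi and Bloch [6] obtained its constant under total variation for discrete channels, with the Gaussian quantile that also appears below. Exponential noise stays exponential after adding a suitable mixture of an atom at zero and an exponential variable [7]. This fact is used for covert communication in [8], and it underlies our geometric batches. Hiding in one randomly chosen slot, as in Remark 3, is an idea from [9].

Once a memoryless policy is fixed, Willie faces a sparse mixture testing problem. Non-Gaussian limits for such problems go back to Ingster [10]; see also [11, 12]. Cai and Wu [13] analyze them through the Hellinger distance. These works assume independent observations. To handle adaptive policies we use the principle of conditioning of Jakubowski [14].

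## 3 Model and Background

The queue is that of [1]. Willie's jobs arrive as a Poisson process of rate $\lambda$. Their service times have density $g_1$ and mean $1/\mu_1$, with $\lambda<\mu_1$. Alice's service times have distribution $G_2$ on $(0,\infty)$. All service times are independent of each other and of Willie's arrivals. Service is FIFO and non-preemptive, and the system starts empty.

We write $X\sim g_1$, $\eta,\eta_1,\eta_2,\ldots\sim G_2$ and $V\sim\mathrm{Exp}(\lambda)$ for independent random variables, and set
$$
p=\mathbb P(V<\eta),\qquad \nu=\frac{\lambda}{\mu_1-\lambda}.
$$

A *policy* is any rule for inserting jobs, finitely many in finite time, based on past arrivals and departures and on private randomness. It may depend on $n$. Alice does not know service times in advance. A job inserted at the instant of a Willie arrival queues behind that arrival. The history up to time $t$, including Alice's randomness, is denoted $\mathcal F(t)$.

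Let $A_i$ and $D_i$ be the arrival and departure times of Willie's $i$-th job, with $D_0=0$. Put
$$
B_i=\max(A_i,D_{i-1}),\qquad S_i=D_i-B_i,\qquad c_i=\mathbf 1\{A_i>D_{i-1}\}.
$$
We call $S_i$ the *reconstructed service time* and $c_i$ the *type* of job $i$. A job of type 1 starts a *Willie busy period* (W-BP), a maximal interval during which a Willie job is present.

Let $M_n$ be the number of Willie jobs in the first $n$ W-BPs. Willie observes $M_n$ and $(A_i,S_i)_{i\le M_n}$. Under hypothesis $H_0$ Alice is absent, and $M_n$ is a sum of $n$ independent and identically distributed (iid) variables of mean $1+\nu$. Under $H_1$ she follows a policy $\pi$.

Let $T_V(n)$ be the total variation distance between the two laws of the observation. The smallest sum of Willie's false alarm probability $P_{FA}$ and his missed detection probability is $1-T_V(n)$. As in [1], we write $H(u_0,u_1)=\frac12\int(\sqrt{u_0}-\sqrt{u_1})^2$. The total variation distance between the $n$-fold products of $u_0$ and $u_1$ is at most $\sqrt{2nH(u_0,u_1)}$.

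Let $N_n$ be the number of Alice jobs completed by the end of the $n$-th W-BP. For $\epsilon\in(0,1)$, a sequence $T(n)$ is **$\epsilon$-achievable** if there are policies such that
$$
\limsup_n T_V(n)\le\epsilon\qquad\text{and}\qquad \mathbb P(N_n\ge T(n))\to1 .
$$

Throughput in [1] is an expected number of jobs. For IEBP the two notions agree asymptotically, because $N_n$ is binomial. Over all policies the expectation has no finite bound: Alice can flood the queue with probability $\epsilon$ and otherwise do nothing. The same phenomenon is noted for Markov decision processes in [15].

## 4 Stationary-Backlog Policy

In this section both service distributions are exponential. Let $r=\mu_1/\mu_2$, and choose the time unit so that $\mu_2=1$. Then $1/p=1+1/\lambda$.

Let $K_i$ be the number of Alice jobs ahead of Willie's job $i$ at time $B_i$. Under any policy, $c_i$, $K_i$ and the event $\{i\le M_n\}$ are determined by $\mathcal F(B_i)$. By memorylessness,
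$$
S_i=X_i+\eta_{i,1}+\dots+\eta_{i,K_i}, \tag{2}
$$
where, given $\mathcal F(B_i)$, the summands are independent, $X_i\sim\mathrm{Exp}(r)$ and $\eta_{i,j}\sim\mathrm{Exp}(1)$.

The density of $X+\eta$ is $g_1(1+\ell)$, where
$$
\ell(x)=\int_0^x e^{(r-1)u}\,du-1 .
$$
We have $\mathbb E\ell(X)=0$. For $r<2$ we also have $\mathbb E\ell(X)^2=J:=r/(2-r)$. Define
$$
b=\begin{cases}2,&r\le2,\\ r/(r-1),&r>2,\end{cases}\qquad
\kappa=\nu+p^{-\max(2,r)},\qquad
\sigma^2=\frac{1+\nu}{r^2}+\frac{p^{-2}-1}{J}\quad(r\le1).
$$
For a parameter $v>0$ let
$$
T=T_v(n)=\begin{cases}
\sigma\sqrt{vn},& r\le1,\\[2pt]
\sqrt{\kappa vn/J},&1<r<2,\\[2pt]
\sqrt{\kappa vn/\log n},& r=2,\\[2pt]
\Big(\dfrac{v}{2\Gamma(2-b)}\Big)^{1/b}\big((r-1)\kappa n\big)^{1/r},& r>2 .
\end{cases} \tag{3}
$$
The quantities $r$, $p$ and $\nu$, and hence $T_v(n)$, do not depend on the time unit.

### 4.1 Introducing the SB Policy

Under IEBP, a short idle period tells Willie that the next job is more likely to be delayed. Our policy removes this information and spreads the delays over jobs of both types. It uses two distributions $Q_0,Q_1$ on $\{0,1,2,\dots\}$, defined for large $n$ as follows.

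* **If $r>1$**, let $q=T/(\kappa n)$, $q_0=q$ and $q_1=qp^{-1/(b-1)}$. Let $Q_c$ be Bernoulli with mean $q_c$, and put $h_c=(q_c/q)\ell$.
* **If $r\le1$**, let $q=v/T$. For $k\ge1$ put
$$
Q_c(k)=q(1-r)^{k-1}+\frac{cq}{\lambda J}\mathbf 1\{k=1\},\qquad h_c(x)=x-\frac1r+\frac{c\,\ell(x)}{\lambda J},
$$
with $0^0=1$ and the remaining mass of $Q_c$ at $0$.

In both cases $Q_1$ stochastically dominates $Q_0$. The *Stationary-Backlog* (SB) policy has three rules.

1. Just after each Willie arrival, Alice inserts a batch whose size has law $Q_0$.
2. When a W-BP ends, only the last batch remains in the system. She enlarges it to a size of law $Q_1$, using a fixed monotone coupling. At time $0$ she inserts a batch of law $Q_1$.
3. While no Willie job is present and she has $k$ jobs in the system, she inserts a job at rate $Q_1(k+1)/Q_1(k)$.

**Lemma 4.1.** *Under the SB policy, $K_i$ has law $Q_{c_i}$ given all of Willie's arrival times and $(K_j,S_j)_{j<i}$. The likelihood ratio of his observation is $\prod_{i\le M_n}(1+qh_{c_i}(S_i))$.*

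*Proof.* The conditioning determines $c_i$ and $A_i-D_{i-1}$. By FIFO, jobs inserted behind job $i-1$ do not affect $(K_j,S_j)_{j<i}$. If $c_i=0$, then $K_i$ is the size of the batch inserted at $A_{i-1}$. If $c_i=1$, it is the state at time $A_i-D_{i-1}$ of a birth–death chain with death rate $1$ and initial law $Q_1$. Rule 3 is the detailed balance equation for $Q_1$, so the first claim follows.

It remains to check that (2) has density $g_1(1+qh_c)$ when $K_i\sim Q_c$. This is immediate for $r>1$. For $r\le1$, $Q_0$ gives, with probability $q/r$, a geometric batch of mean $1/r$. The work in this batch is $\mathrm{Exp}(r)$, and $(g_1*g_1)(x)=rx\,g_1(x)$, which yields $h_0$. Moving mass $q/(\lambda J)$ from $0$ to $1$ yields $h_1$. ∎

### 4.2 Willie's Detector

Define the nondecreasing functions
$$
f_c=\begin{cases}\log(1+qh_c),&r>1,\\ qh_c-\frac12q^2\,\mathbb E h_c(X)^2,&r\le1.\end{cases}
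$$
Willie raises an alarm if at least one of the following holds:
$$
\sum_{i\le M_n}f_{c_i}(S_i)>0,\qquad |M_n-(1+\nu)n|>n^{2/3},\qquad \max_{i\le M_n}S_i>\tfrac12\log^2n. \tag{4}
$$
This detector does not depend on Alice's policy.

## 5 Main Results

For $0\le\operatorname{Re}z\le1$ let
$$
\psi(z)=\frac{z(z-1)}{2}\,\frac{\Gamma(b-z)}{\Gamma(2-z)},\qquad
\tau(v)=1-\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{v\psi(1/2+\mathrm it)}}{1/4+t^2}\,dt .
$$
Lemma 6.1 shows that $\tau$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. For $r\le2$ it equals $2\Phi(\sqrt v/2)-1$, where $\Phi$ is the standard normal distribution function. Set
$$
\zeta=1\quad(r\ge1),\qquad \zeta=1-\frac{(1-r)\bar p}{p\,r\sigma^2}\quad(r<1).
$$

**Proposition 5.1 (Exponential service times, all policies).** *Assume that both service distributions are exponential, and let $v>0$.*

*(a) Under the SB policy, $T_V(n)\to\tau(v)$ and $N_n/T_v(n)\to\zeta$ in probability. Moreover, $\zeta\ge17/18$.*

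*(b) For every $\theta>1$, the detector (4) satisfies*
$$
\limsup_n\Big[P_{FA}+\sup_\pi\mathbb P_\pi\big(\text{no alarm},\ N_n\ge\theta T_v(n)\big)\Big]\le1-\tau(v),
$$
*where the supremum is over all policies.*

*(c) Let $\epsilon\in(0,1)$ and $v=\tau^{-1}(\epsilon)$. Then $\theta T_v(n)$ is $\epsilon$-achievable if $\theta<\zeta$, and is not $\epsilon$-achievable if $\theta>1$. In particular, (3) is the exact asymptotic covert throughput when $\mu_1\ge\mu_2$.*

For example, at the critical point $\mu_1=2\mu_2$ the optimal throughput is asymptotic to
$$
2\,\Phi^{-1}\!\Big(\frac{1+\epsilon}2\Big)\sqrt{\frac{\lambda}{\mu_1-\lambda}+\Big(1+\frac{\mu_2}{\lambda}\Big)^2}\ \sqrt{\frac n{\log n}} .
$$

For general service times we use the following assumption.

**(LC)** There is a log-concave density $g$, with support $[x_0,\infty)$ for some $x_0\ge0$, such that $g_1\asymp g$.

Let $R=(\eta-V)^+$. This is the delay caused by one job inserted into an empty system. Let $g_R$ be the density of $X+R$. For large $n$, define $a_n$ by
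$$
H\Big(g_1,\ \big(1-\tfrac{a_n}{n}\big)g_1+\tfrac{a_n}{n}\,g_R\Big)=\frac1n . \tag{5}
$$
The left side is continuous and convex in $a_n$ and vanishes only at $0$, so the solution exists and is unique.

**Proposition 5.2 (General service times, all policies).** *Assume (LC), and let $G_2$ be any distribution on $(0,\infty)$.*

*(a) For every $\epsilon\in(0,1)$ there is $\delta>0$ such that $\delta a_n$ is $\epsilon$-achievable.*

*(b) There is a constant $C$ such that, for every $t\ge1$, Willie has a detector with*
$$
\limsup_n\Big[P_{FA}+\sup_\pi\mathbb P_\pi\big(\text{no alarm},\ N_n\ge ta_n\big)\Big]\le C/t .
$$

*Hence the optimal covert throughput has order $a_n$ at every level $\epsilon$.*

Under (LC), this answers Questions Q1 and Q2 of [1] for the class of all policies. The next corollary covers all finite mixtures of Erlang distributions. It is proved in Appendix B.

**Corollary 5.3.** *Suppose that $G_2$ has density $g_2$, that $g_1(x)\asymp x^j$ on $(0,1]$, and that $g_i(x)\asymp x^{k_i}e^{-\alpha_ix}$ on $[1,\infty)$ for $i=1,2$, where $j,k_i\ge0$ and $\alpha_i>0$. Then the optimal covert throughput has order*
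$$
\begin{cases}
\sqrt n,&\alpha_1<2\alpha_2,\\[2pt]
\Big(n\Big/\int_1^{\log n}x^{2k_2-k_1}dx\Big)^{1/2},&\alpha_1=2\alpha_2,\\[2pt]
n^{\alpha_2/\alpha_1}(\log n)^{k_1\alpha_2/\alpha_1-k_2},&\alpha_1>2\alpha_2 .
\end{cases}
$$

For instance, if Willie's jobs are two-stage Erlang and Alice's are exponential, the critical order is $\sqrt{n/\log\log n}$. Remark 3 shows that Proposition 5.2 fails without some assumption on $g_1$.

## 6 Preliminary results

This section and the next use the setting of Section 4. The first two lemmas are analytic and are proved in Appendix A.

**Lemma 6.1 (Limit law).** *There is a Lévy process $(\Lambda_v)$ with $\mathbb Ee^{z\Lambda_v}=e^{v\psi(z)}$ for $0\le\operatorname{Re}z\le1$. For $v>0$, $\Lambda_v$ has no atoms and $\tau(v)=\mathbb E(1-e^{\Lambda_v})^+$. The function $\tau$ is continuous and strictly increasing, with limits $0$ and $1$. On the imaginary axis, $\chi(z):=\psi(1+z)-\psi(z)$ is also the exponent of a Lévy process.*

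Let
$$
v_c=\frac{v}{\kappa}\,p^{-c\max(2,r)}\quad(r>1),\qquad v_c=\frac{v}{\sigma^2}\,\mathbb Eh_c(X)^2\quad(r\le1).
$$
For $r\le1$ we have $\mathbb E[X\ell(X)]=\mathbb E\eta=1$. Hence $\mathbb Eh_0(X)^2=r^{-2}$ and $\mathbb Eh_1(X)^2=r^{-2}+(p^{-2}-1)/J$. In all cases, therefore,
$$
v_0\le v_1,\qquad v_1+\nu v_0=v. \tag{6}
$$

**Lemma 6.2.** *For fixed $z$ with $0\le\operatorname{Re}z\le1$,*
$$
\mathbb E(1+qh_c(X))^z=1+\frac{v_c}{n}\big(\psi(z)+o(1)\big).
$$

Next we express Alice's throughput through the variables $K_i$. Put
$$
w(c,k)=k+\frac c\lambda\mathbf 1\{k\ge1\},\qquad \widehat N_n=\sum_{i\le M_n}w(c_i,K_i).
$$
Call an Alice job *early* if no Willie job is present when it starts service.

**Lemma 6.3 (Counting).** *For every $\delta>0$, uniformly over policies,*
$$
\mathbb P\big(M_n<\infty,\ |N_n-\widehat N_n|>\delta\max(N_n,T)\big)\to0 .
$$

*Proof.* Let $I_j$ indicate that a Willie job arrives during the service of the $j$-th early job. Given the history at the start of that service, $I_j$ is Bernoulli with mean $p$. So the $I_j$ are iid, after extending the sequence independently if it is finite.

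Let $E\le N_n$ be the number of early jobs completed by $D_{M_n}$. Those with $I_j=0$ are exactly the completed jobs that are counted in no $K_i$. Those with $I_j=1$ correspond one-to-one to the indices $i\le M_n$ with $c_i=1$ and $K_i\ge1$. Therefore
$$
N_n-\widehat N_n=\sum_{j\le E}\big(1-I_j-I_j/\lambda\big)=\sum_{j\le E}(1-I_j/p).
$$
By the strong law, $\sup_k|\sum_{j\le k}(1-I_j/p)|/\max(k,T)\to0$ as $T\to\infty$. The law of this supremum does not depend on the policy. ∎

The following is a form of the principle of conditioning [14]. We include its short proof.

**Lemma 6.4.** *For each $n$, let $\xi_1,\dots,\xi_m$ be real variables adapted to a filtration $(\mathcal F_i)$, all depending on $n$. Fix an imaginary $z$ and put $\Pi_k=\prod_{i\le k}\mathbb E[e^{z\xi_i}\mid\mathcal F_{i-1}]$. If $\Pi_m$ converges in probability to a constant $\varphi\ne0$, then $\mathbb Ee^{z(\xi_1+\dots+\xi_m)}\to\varphi$.*

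*Proof.* The sequence $|\Pi_k|$ is nonincreasing and predictable. So the last $k\le m$ with $|\Pi_k|\ge|\varphi|/2$ is a stopping time $k^*$, and $\mathbb P(k^*=m)\to1$. Up to $k^*$, the process $e^{z(\xi_1+\dots+\xi_k)}/\Pi_k$ is a bounded martingale of mean one. Bounded convergence gives the claim. ∎

The last lemma is the main step of the converse. It bounds each term of Willie's statistic from below, in such a way that every unit of throughput has the same effect, whatever the type of the delayed job and the size of the batch.

**Lemma 6.5.** *For large $n$ there are functions $\xi_{c,k}$ of $(X,\eta_1,\dots,\eta_k)$ and numbers $\widetilde w(c,k)\in[w(c,k),k/p]$ such that $\xi_{c,0}=f_c(X)$ and*
$$
\xi_{c,k}\le f_c(X+\eta_1+\dots+\eta_k). \tag{7}
$$
*Moreover, for each imaginary $z$, uniformly in $0\le k\le\log^2n$,*
$$
\mathbb Ee^{z\xi_{c,k}}=1+\frac{v_c}n\big(\psi(z)+o(1)\big)+\frac{v\,\widetilde w(c,k)}T\big(\chi(z)+o(1)\big). \tag{8}
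$$

*Proof.* **Case $r>1$.** Write $\gamma=r-1$. Then
$$
f_c(x)=\log\big(1-q_cr/\gamma+(q_c/\gamma)e^{\gamma x}\big),
$$
which is convex as soon as $q_cr<\gamma$. Increments of a convex function are superadditive, so (7) holds for
$$
\xi_{c,k}=f_c(X)+\sum_{j\le k}\big(f_c(X+\eta_j)-f_c(X)\big).
$$
Take $\widetilde w(c,k)=kp^{-c}$. With $\varrho(x)=\mathbb Ee^{z(f_c(x+\eta)-f_c(x))}-1$, we have
$$
\mathbb Ee^{z\xi_{c,k}}=\mathbb E\big[e^{zf_c(X)}(1+\varrho(X))^k\big].
$$
Since $|1+\varrho|\le1$, Taylor's formula gives $|(1+\varrho)^k-1-k\varrho|\le k^2|\varrho|^2/2$.

The term of order zero in $\varrho$ is given by Lemma 6.2. The coefficient of $k$ is
$$
\mathbb E\big[\ell(X)e^{zf_c(X)}\big]=\frac{\mathbb E(1+q_c\ell(X))^{1+z}-\mathbb E(1+q_c\ell(X))^z}{q_c}=\frac{v_c}{nq_c}\big(\chi(z)+o(1)\big).
$$
Here $v_c/(nq_c)=vp^{-c}/T$, because $\max(2,r)=b/(b-1)$.

To bound the remainder, let $s=\frac34(b-1)=\frac34\min(1,1/\gamma)$. Then $s<1$, $s\gamma<1$ and $2s\gamma<r$. We have
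$$
0\le f_c(x+u)-f_c(x)\le\log\big(1+Cqe^{\gamma(x+u)}\big)\le Cq^se^{s\gamma(x+u)} .
$$
Hence $|\varrho(x)|\le Cq^se^{s\gamma x}$ and $\mathbb E|\varrho(X)|^2=O(q^{2s})$. Since $q=O(n^{-1/b})$ and $T=O(n^{(b-1)/b})$, we have $Tq^{2s}\log^2n\to0$. The remainder is thus $o(k/T)$, uniformly in $k$.

**Case $r\le1$.** Take $\widetilde w=w$ and $\xi_{c,k}=f_c(X)+q\Delta$, where
$$
\Delta=\eta_1+\dots+\eta_k+\frac{c\,\mathbf 1\{k\ge1\}}{\lambda J}\big(\ell(X+\eta_1)-\ell(X)\big).
$$
The function $\ell$ is increasing and 1-Lipschitz, so (7) holds and $\mathbb E\Delta^2=O(k^2)$. Also $\mathbb E\Delta=w(c,k)$, because $\mathbb E\ell(X+\eta)=J$. Since $\mathbb Ef_c(X)^2=O(q^2)$, the Cauchy–Schwarz inequality gives
$$
\mathbb Ee^{z\xi_{c,k}}=\mathbb Ee^{zf_c(X)}+zq\,w(c,k)+O(q^2k^2).
$$
A second-order expansion shows that the first term is $1+\frac{v_c}{n}\big(\frac{z^2-z}2+o(1)\big)$. As $q=v/T$, $\chi(z)=z$ and $q\log^2n\to0$, this is (8). ∎

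## 7 Proof of Proposition 5.1

Let $m=\lfloor(1+\nu)n+n^{2/3}\rfloor$ and $\mathcal F_i=\mathcal F(B_{i+1})$. The number of jobs in an M/M/1 busy period has finite variance. Hence, under $H_0$, the last two events in (4) have vanishing probability.

### 7.1 Proof of (a)

Under $H_0$, apply Lemma 6.4 to $\xi_i=\mathbf 1\{i\le M_n\}\log(1+qh_{c_i}(S_i))$, $i\le m$. With probability tending to one there are $n$ terms of type 1 and $\nu n+O(n^{2/3})$ terms of type 0. By Lemma 6.2 and (6), $\Pi_m\to e^{v\psi(z)}$.

By Lemma 4.1, the likelihood ratio $L_n$ therefore satisfies $L_n\Rightarrow e^{\Lambda_v}$ under $H_0$. It follows that
$$
T_V(n)=\mathbb E_{H_0}(1-L_n)^+\to\tau(v).
$$
Since $\mathbb Ee^{\Lambda_v}=1$, Le Cam's first lemma [16, Lemma 6.4] shows that observable events of vanishing probability under $H_0$ also have vanishing probability under the SB policy. In particular, $M_n/n\to1+\nu$ in probability under that policy.

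By Lemma 4.1, the successive $K_i$ of type $c$ are iid with law $Q_c$. Their weights $w(c,K_i)$ have mean $\omega_c=O(q)$ and variance $O(q)$, and $nq\asymp T\to\infty$. By Chebyshev's inequality, the first $\lfloor sn\rfloor$ such weights sum to $sn\omega_c+o_{\mathbb P}(T)$ for each fixed $s>0$. Monotonicity in $s$ gives
$$
\widehat N_n=n(\omega_1+\nu\omega_0)+o_{\mathbb P}(T).
$$
For $r>1$ the main term is $n(q_1/p+\nu q)=nq\kappa=T$. For $r\le1$ it is
$$
nq\Big(\frac{1+\nu}{r^2}+\frac1{\lambda r}+\frac1{\lambda J}+\frac1{\lambda^2J}\Big)=nq\Big(\sigma^2-\frac{1-r}{\lambda r}\Big)=\zeta T .
$$
Lemma 6.3 now yields $N_n/T\to\zeta$ in probability.

It remains to bound $\zeta$ when $r<1$. Put $s=\sqrt{(2-r)/r}>1$. Using $\lambda=r\nu/(1+\nu)$,
$$
\lambda r\sigma^2=\nu+2(2-r)+s^2(1+1/\nu)\ge2(2-r)+s^2+2s .
$$
Substituting $r=2/(1+s^2)$ gives
$$
\begin{aligned}
(1+s^2)\big(\lambda r\sigma^2-18(1-r)\big)&\ge s^4+2s^3-13s^2+2s+18\\
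&=(s-2)^2(s^2+6s+7)+6(s-2)+2\\
&\ge14(s-2)^2+6(s-2)+2>0 .
\end{aligned}
$$
Hence $1-\zeta=(1-r)/(\lambda r\sigma^2)<1/18$.

### 7.2 Proof of (b)

It suffices to treat an arbitrary sequence of policies. We keep track of Alice's jobs only until their total weight reaches $T$. Let $M=\min(M_n,m)$. For $i\le M$ define recursively
$$
k_i=\min\big(K_i,\lfloor\log^2n\rfloor\big)\ \mathbf 1\Big\{\sum_{j<i}\widetilde w(c_j,k_j)<T\Big\}.
$$
Let $\xi_i$ be $\xi_{c_i,k_i}$ evaluated at $(X_i,\eta_{i,1},\dots,\eta_{i,k_i})$, and put $\xi_i=0$ for $M<i\le m$. By (2), (7) and the monotonicity of $f_c$,
$$
\xi_i\le f_{c_i}(S_i),\qquad i\le M. \tag{9}
$$

Put
$$
\alpha=\frac1n\sum_{i\le M}v_{c_i},\qquad \alpha'=\frac vT\sum_{i\le M}\widetilde w(c_i,k_i).
$$
At most $n$ of these jobs have type 1, so $\alpha\le v+o(1)$ by (6). By construction, $\alpha'\le v+O(\log^2n/T)$. Both bounds are deterministic.

By (8), $\mathbb E[e^{z\xi_i}\mid\mathcal F_{i-1}]=1+e_i$, where $\max_i|e_i|\to0$ and $\sum_i|e_i|\le C$, uniformly over sample paths. Therefore
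$$
\prod_{i\le m}\mathbb E[e^{z\xi_i}\mid\mathcal F_{i-1}]=\exp\big(\alpha\psi(z)+\alpha'\chi(z)+o(1)\big), \tag{10}
$$
with a uniform error term.

*False alarm.* Under $H_0$, (9) is an equality, $\alpha'=0$, and $\alpha\to v$ in probability. Lemma 6.4 gives $P_{FA}\to\mathbb P(\Lambda_v>0)$.

*Missed detection.* Under a general policy, $\alpha$ and $\alpha'$ need not converge. We make up the deficit with one artificial term. On an enlarged probability space, let $\xi_{m+1}$ satisfy
$$
\mathbb E[e^{z\xi_{m+1}}\mid\mathcal F_m]=\exp\big((v-\alpha)^+\psi(z)+(v-\alpha')^+\chi(z)\big) \tag{11}
$$
for imaginary $z$. Such a variable exists by Lemma 6.1. The product of (10) and (11) tends to $e^{v\psi(1+z)}$. By Lemma 6.4,
$$
\xi_1+\dots+\xi_{m+1}\Rightarrow\Lambda'_v,\qquad\text{where }\ \mathbb P(\Lambda_v'\in dx)=e^x\,\mathbb P(\Lambda_v\in dx). \tag{12}
$$

Let $\mathcal M$ be the event that there is no alarm and $N_n\ge\theta T$. On $\mathcal M$ we have $M=M_n$ and $\alpha\ge v-o(1)$. By (9), we also have $\xi_1+\dots+\xi_m\le0$ there.

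By (2) and a Chernoff bound,
$$
\mathbb P\big(K_i>\log^2n\text{ and }S_i\le\tfrac12\log^2n\text{ for some }i\le m\big)\le me^{-(\log^2n)/C}\to0 .
$$
Combine this with Lemma 6.3 for $\delta=1-1/\theta$. On $\mathcal M$, outside an event of vanishing probability, we obtain $K_i\le\log^2n$ for all $i\le M_n$ and $\widehat N_n\ge T$. These two facts imply $\alpha'\ge v$.

By (11), it follows that $\xi_{m+1}\mathbf 1_{\mathcal M}\to0$ in probability. So (12) gives $\limsup_n\mathbb P(\mathcal M)\le\mathbb P(\Lambda_v'\le\delta)$ for every $\delta>0$. Letting $\delta\downarrow0$,
$$
\limsup_n\big[P_{FA}+\mathbb P(\mathcal M)\big]\le\mathbb P(\Lambda_v>0)+\mathbb E\big[e^{\Lambda_v};\Lambda_v\le0\big]=1-\tau(v).
$$

### 7.3 Proof of (c)

Achievability follows from (a). Let $\theta>1$. Since $T_v$ is proportional to $v^{1/b}$, we can write $\theta T_v=\theta'T_{v'}$ with $\theta'>1$ and $v'>v$. If $\mathbb P(N_n\ge\theta T_v(n))\to1$, then (b) gives $\liminf_nT_V(n)\ge\tau(v')>\epsilon$. ∎

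**Remark 1 (Gain over IEBP).** Let $r\ge1$. Under IEBP with insertion probability $q'$, the likelihood ratio of one W-BP has, under $H_0$, the law of $1+q'e^{-V}\ell(X)$ [1]. Apply (17) of Appendix A conditionally on $V$, and use dominated convergence and $\mathbb Ee^{-bV}=\lambda/(\lambda+b)$. As in Section 7.1, $T_V(n)\to\tau(v)$ when $q'/q\to(\kappa(1+b/\lambda))^{1/b}$. The optimal throughput therefore exceeds that of IEBP by the factor
$$
\kappa^{1-1/b}\,(1+b\mu_2/\lambda)^{-1/b}.
$$
Since $\kappa^{1-1/b}>1+\mu_2/\lambda$, this factor is larger than one. It tends to infinity as $\lambda\to0$ and as $\lambda\to\mu_1$.

**Remark 2 (Batches can help).** Let $r<1$, and consider policies with $K_i\le1$ for all $i$. For $k\le1$, the first case of Lemma 6.5 needs no convexity and has no remainder. Section 7.2, run with the definitions used for $1<r<2$, then bounds their throughput by $\sqrt{\kappa vn/J}$. As $\lambda\to\mu_1$, the SB policy exceeds this by a factor tending to $(r(2-r))^{-1/2}>1$. So the conjecture in [1, Section 11] that batching can only hurt Alice does not hold at the level of constants.

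## 8 Proof of Proposition 5.2

Let $d(y)=\min(y^2,|y|)$. For a random delay $U\ge0$ independent of $X$, let $g_U$ be the density of $X+U$, and put
$$
H_U(q)=H(g_1,\bar qg_1+qg_U),\qquad L_U(x)=\frac{\mathbb E\,g(x-U)}{g(x)},\qquad \Theta_U(q)=\int g\cdot d(qL_U).
$$
Here and below, such integrals are with respect to Lebesgue measure on $(x_0,\infty)$. Log-concavity makes $L_U$ nondecreasing there.

We have $g_U/g_1\asymp L_U$, and $(\sqrt{1+y}-1)^2\asymp d(y)$ for $y\ge-1$. Separating the cases $L\le2$ and $L>2$ shows that $d(q(L-1))+q^2\asymp d(qL)+q^2$ for $L\ge0$ and $0<q\le1$. Thus
$$
H_U(q)+q^2\asymp\Theta_U(q)+q^2,\quad\text{uniformly in }U\text{ and }q. \tag{13}
$$
For $U=R$ the terms $q^2$ can be dropped, because $d(qy)\ge q^2d(y)$ and $\mathbb P(R>0)>0$. The same reasoning applies with $g$ in place of $g_1$. Writing $q_n=a_n/n$, we get from (5)
$$
\Theta_R(q_n)\asymp\int g\cdot d\big(q_n(L_R-1)\big)\asymp\frac1n,\qquad q_n^2=O(1/n). \tag{14}
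$$
Dominated convergence gives $\Theta_R(q)/q\to0$ as $q\to0$, so $a_n\to\infty$.

### 8.1 Proof of (a)

At time $0$ and at the end of each W-BP, Alice starts a timer with probability $\delta q_n$, where $0<\delta\le1$. The timer is uniform on $[0,1/\lambda]$. If it expires before Willie's next arrival, she inserts one job. Then $N_n$ is binomial with mean $(1-e^{-1})\delta a_n$, so $\mathbb P(N_n\ge\delta a_n/2)\to1$.

Let $R_s$ be the delay of the next Willie job, given that a timer was started and that the idle period has length $s$. For $u\ge0$,
$$
\mathbb P(R_s>u)=\lambda\int_{(s-1/\lambda)^+}^{s}\bar G_2(u+y)\,dy\le\lambda\int_0^{1/\lambda}\bar G_2(u+y)\,dy\le e\,\mathbb P(R>u).
$$
Consequently $\int gL_{R_s}k\le e\int gL_Rk$ for every nonnegative nondecreasing function $k$.

Take $k=\min(qL_{R_s},1)$. We have $yk\le d(y)+k^2/4$ for $y\ge0$, and $k^2\le d(qL_{R_s})$. Therefore
$$
\Theta_{R_s}(q)=q\int gL_{R_s}k\le\int g\cdot(eqL_R)k\le e^2\Theta_R(q)+\tfrac14\Theta_{R_s}(q).
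$$
By (13) and (14), $H_{R_s}(q_n)\le C/n$ uniformly in $s$. Convexity gives $H_{R_s}(\delta q_n)\le C\delta/n$.

Only jobs of type 1 are delayed. As in Lemma 4.1, the likelihood ratio is thus a function of the $n$ pairs formed by an idle length and the next reconstructed service time. These pairs are iid under both hypotheses, and the idle length has the same law under both. The Hellinger distance for one pair is at most $C\delta/n$. Hence $T_V(n)\le\sqrt{2C\delta}$, which is at most $\epsilon$ for small $\delta$.

### 8.2 Proof of (b)

*The statistic.* A bounded statistic cannot tell a large batch from a small one, so we add an integral term. Define
$$
h=\min(q_nL_R,1),\qquad \hat h(x)=h(x)+\int_{x_0}^xh(y)\,dy,
$$
$$
\phi(u)=\mathbb E[h(X+u)-h(X)],\qquad \hat\phi(u)=\mathbb E[\hat h(X+u)-\hat h(X)].
$$
Both $\phi$ and $\hat\phi$ are nondecreasing, and $0\le\phi\le\min(\hat\phi,1)$.

Since $h$ is nondecreasing, $g_1\asymp g$ and $\int g\,(L_R-1)=0$,
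$$
\mathbb E\phi(R)\ge\frac1C\int g\,(L_R-1)(h-q_n)\ge\frac1{Cq_n}\int g\cdot d\big(q_n(L_R-1)\big)\ge\frac1{Ca_n}.
$$
The second step uses $h-q_n=\min(q_n(L_R-1),1-q_n)$ and $q_n\le1/2$. The third uses (14).

Every log-concave law on the line satisfies a Poincaré inequality: $\operatorname{Var}k\le C\,\mathbb E(k')^2$ for Lipschitz functions $k$ [17]. The inequality passes to $g_1\asymp g$, because $\operatorname{Var}k=\min_a\mathbb E(k-a)^2$. Apply it to the integral term of $\hat h$, and note that $\mathbb Eh(X)^2\le C\Theta_R(q_n)\le C/n$. For all $u\ge0$ we obtain
$$
\operatorname{Var}\hat h(X+u)\le C\,\mathbb Eh(X+u)^2\le C\big(1/n+\phi(u)\big). \tag{15}
$$

Now let $u=u_1+\dots+u_k$, where $u_1$ is the largest of these nonnegative terms. Then
$$
\hat\phi(u)=\phi(u)+\int_0^u\mathbb Eh(X+y)\,dy\ge\phi(u_1)+(u-u_1)\phi(u_1).
$$
In particular,
$$
\hat\phi(u)\ge\max_j\phi(u_j)\qquad\text{and}\qquad\hat\phi(u)\ge\sum_j\min(u_j,1)\phi(u_j). \tag{16}
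$$

*Each Alice job contributes to the drift.* Write $S_i=X_i+U_i$, where $U_i$ is the time spent on Alice's jobs during $[B_i,D_i]$. Let $u_j$ be the part of the service time of her $j$-th job during which a Willie job is present. Each $U_i$ is the sum of the $u_j$ over a group of jobs, of which at most one is early.

Put $Z_j=\phi(u_j)$ if job $j$ is early, and $Z_j=\min(u_j,1)\phi(u_j)$ otherwise. Put $Z_j=1$ if there is no $j$-th job. By (16), on $\{M_n<\infty\}$,
$$
\sum_{i\le M_n}\hat\phi(U_i)\ge\frac12\sum_{j\le N_n}Z_j .
$$

Condition on the history at the start of service of job $j$. If the job is early, $u_j$ has the law of $R$. Otherwise it has the law of $\eta$. Since nondecreasing functions of $\eta$ are positively correlated,
$$
\mathbb E[\min(\eta,1)\phi(\eta)]\ge\mathbb E[\min(\eta,1)]\;\mathbb E\phi(R).
$$
So in every case $Z_j\in[0,1]$ has conditional mean at least $\beta/a_n$, for a constant $\beta>0$ and large $n$.

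Using $e^{-Z}\le1-(1-e^{-1})Z$ and Markov's inequality,
$$
\mathbb P\Big(\sum_{j\le\lceil ta_n\rceil}Z_j<\beta t/2\Big)\le e^{\beta t/2-(1-e^{-1})\beta t}\le e^{-\beta t/8}.
$$
Set $y=\beta t/4$. Outside an event of probability $e^{-\beta t/8}$, the conditions $M_n<\infty$ and $N_n\ge ta_n$ imply $\sum_{i\le M_n}\hat\phi(U_i)\ge y$.

*The detector.* Let $m=\lceil2(1+\nu)n\rceil$. Willie raises an alarm if $M_n>m$ or if
$$
\max_{k\le M_n}\sum_{i\le k}\big(\hat h(S_i)-\mathbb E\hat h(X)\big)>y/2 .
$$
By (15) and Kolmogorov's inequality, $P_{FA}\le C/y^2+o(1)$.

When Willie's job $i$ starts service, $U_i$ is known and $X_i$ is independent of the history. Hence, under any policy,
$$
W_k=\sum_{i\le k}\big(\hat h(S_i)-\mathbb E\hat h(X)-\hat\phi(U_i)\big)
$$
is a martingale. Let $k^*$ be the smaller of $m$ and the first $k$ with $\sum_{i\le k}\hat\phi(U_i)\ge y$. By (15) and $\phi\le\min(\hat\phi,1)$, we have $\mathbb EW_{k^*}^2\le C(1+y)$.

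If there is no alarm and $\sum_{i\le M_n}\hat\phi(U_i)\ge y$, then $W_{k^*}\le-y/2$. This has probability at most $C(1+y)/y^2$. The quantity in (b) is therefore at most $e^{-\beta t/8}+C(1+y)/y^2\le C/t$. ∎

**Remark 3 (Heavy tails).** Let $g_1(x)=\alpha(1+x)^{-\alpha-1}$ with $1<\alpha<2$, and let $G_2$ be $\mathrm{Exp}(1)$. We still have $H_R(q)\ge q^2/C$, so $a_n=O(\sqrt n)$. Alice can nevertheless achieve order $n^{1/\alpha}$.

She picks one of the $n$ idle periods uniformly at random. Throughout it she keeps exactly $k+K$ jobs in the system, where $k\ge2$ and $K\ge1$ is geometric with mean $k$. The resulting delay $U$ is independent of the idle length. It is the sum of a $k$-stage Erlang variable and an $\mathrm{Exp}(1/k)$ variable, so its density is at most $4k^{-1}e^{-u/k}$. Hence $g_U(x)\le g_1(x/2)+4k^{-1}e^{-x/(2k)}$ and $\int g_U^2/g_1=O(k^\alpha)$.

The likelihood ratio is the average of $g_U(S_i)/g_1(S_i)$ over the $n$ jobs of type 1. Its variance under $H_0$ is $O(k^\alpha/n)$. So $\delta n^{1/\alpha}$ is $\epsilon$-achievable for small $\delta$.

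## 9 Concluding remarks

For exponential service times, the phase transition found in [1] persists when Alice may use any causal policy. For $\mu_1\ge\mu_2$, the SB policy and the detector (4) are asymptotically optimal against each other. Under (LC), equation (5) gives the optimal order for every distribution of Alice's service times.

Three questions remain. For $\mu_1<\mu_2$ we have not closed the gap between $\zeta$ and $1$. For non-exponential service times we have found the order but not the constant. For heavy-tailed $g_1$, Remark 3 shows that the square root law can be exceeded, but we have no general characterization.

## A Appendix: Proofs of Lemmas 6.1 and 6.2

Fix $z$ with $0\le\operatorname{Re}z\le1$, and let $F(y)=(1+y)^z-1-zy$. For $y\ge-1/2$ we have $|F(y)|\le C\min(y^2,|y|)$. Near zero, $F(y)=\frac12z(z-1)y^2+O(|y|^3)$.

*Proof of Lemma 6.1.* If $b=2$, take Brownian motion with drift $-1/2$. In that case $\chi(z)=z$.

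If $1<b<2$, two integrations by parts and the beta integral give
$$
b\int_0^\infty F(y)y^{-b-1}dy=\frac{z(z-1)}{b-1}\int_0^\infty(1+y)^{z-2}y^{1-b}dy=\frac{2\Gamma(2-b)}{b-1}\psi(z).
$$
So $\psi(z)=\int F\,d\Pi$, where $\Pi(dy)$ is a positive multiple of $y^{-b-1}dy$. The substitution $x=\log(1+y)$ puts this in Lévy–Khintchine form. The Lévy measure is infinite, so $\Lambda_v$ has no atoms [18, Theorem 27.4]. Its support is unbounded above, and hence so is that of $\Lambda_v$. Moreover, $\chi(z)=\int((1+y)^z-1)\,y\,\Pi(dy)$ is the exponent of a subordinator.

The identity
$$
\min(1,e^x)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{(1/2+\mathrm it)x}}{1/4+t^2}\,dt
$$
and Fubini's theorem give $\tau(v)=\mathbb E(1-e^{\Lambda_v})^+$. Thus $\tau$ is continuous and $\tau(0+)=0$. Also $1-\tau(v)\le e^{v\psi(1/2)}\to0$ as $v\to\infty$.

For $v'>v$, write $e^{\Lambda_{v'}}=e^{\Lambda_v}W$, where $W$ is independent of $\Lambda_v$, unbounded, and of mean one. Jensen's inequality gives $\mathbb E(1-xW)^+\ge(1-x)^+$, with strict inequality for $0<x<1$. Since $\mathbb P(\Lambda_v<0)>0$, we get $\tau(v')>\tau(v)$. ∎

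*Proof of Lemma 6.2.* Since $\mathbb Eh_c(X)=0$, we must evaluate $\mathbb EF(qh_c(X))$. If $r<2$, then $h_c$ is bounded below and square integrable. Dominated convergence gives $q^2\,\mathbb E[h_c(X)^2](\psi(z)+o(1))$, and $q^2\,\mathbb Eh_c(X)^2=v_c/n$.

Let $r\ge2$ and $\gamma=r-1$, so that $b=r/\gamma$ and $b-1=1/\gamma$. For small $s>0$, write $s\ell(X)=Y-bs$, where $Y=(s/\gamma)e^{\gamma X}$ has a Pareto law. Then
$$
\mathbb EF(s\ell(X))=b\,(s/\gamma)^b\int_{s/\gamma}^\infty F(y-bs)\,y^{-b-1}dy ,
$$
and $|y-bs|\le ry$ on the range of integration. For $r>2$, the integral converges to $\int_0^\infty F(y)y^{-b-1}dy$ by dominated convergence. For $r=2$, it equals
$$
\psi(z)\int_s^1(y-2s)^2y^{-3}dy+O(1)=\psi(z)\log(1/s)+O(1).
$$
Including the case $r<2$, we obtain, as $s\to0$,
$$
\mathbb E(1+s\ell(X))^z=1+\Omega(s)\big(\psi(z)+o(1)\big),\qquad
\Omega(s)=\begin{cases}Js^2,&r<2,\\ 2s^2\log(1/s),&r=2,\\ 2\Gamma(2-b)\gamma^{1-b}s^b,&r>2.\end{cases} \tag{17}
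$$
For $r\ge2$, (3) gives $n\kappa\,\Omega(q)\to v$. Also $\Omega(q_1)/\Omega(q)\to p^{-b/(b-1)}$. Hence $n\Omega(q_c)\to v_c$. ∎

## B Appendix: Proof of Corollary 5.3

Take $g(x)\propto x^j(1+x)^{k_1-j}e^{-\alpha_1x}$. Then $g_1\asymp g$, and $(\log g)''=-j/x^2+(j-k_1)/(1+x)^2\le0$. So (LC) holds.

The law of $R$ has an atom at zero and, on $(0,\infty)$, the density
$$
\int_0^\infty\lambda e^{-\lambda y}g_2(u+y)\,dy\asymp(1+u)^{k_2}e^{-\alpha_2u}.
$$
The function $L_R$ is nondecreasing, hence bounded on $(0,1]$. If $\alpha_1\le\alpha_2$, it grows at most polynomially. Then $\Theta_R(q)\asymp q^2$, and (14) gives $a_n\asymp\sqrt n$.

If $\alpha_1>\alpha_2$, convolving with $g$ gives $L_R(x)\asymp x^{k_2-k_1}e^{(\alpha_1-\alpha_2)x}$ on $[1,\infty)$. Let $x_q\asymp\log(1/q)$ be the large root of $qx^{k_2-k_1}e^{(\alpha_1-\alpha_2)x}=1$. Splitting the integral at $x_q$,
$$
\Theta_R(q)\asymp q^2\int_1^{x_q}x^{2k_2-k_1}e^{(\alpha_1-2\alpha_2)x}dx+q\,x_q^{k_2}e^{-\alpha_2x_q}.
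$$
The second term is $q^2$ times the integrand at $x_q$, so it is at most a constant times the first. With (14), this settles the cases $\alpha_1<2\alpha_2$ and $\alpha_1=2\alpha_2$.

If $\alpha_1>2\alpha_2$, the two terms are comparable. At $q=q_n$ and $x=x_{q_n}$, (14) then reads
$$
1/n\asymp q_nx^{k_2}e^{-\alpha_2x}=x^{k_1}e^{-\alpha_1x}.
$$
Hence $x\asymp\log n$ and
$$
a_n\asymp x^{-k_2}e^{\alpha_2x}\asymp n^{\alpha_2/\alpha_1}(\log n)^{k_1\alpha_2/\alpha_1-k_2}.\qquad∎
$$
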